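# Walk Counts at Several Small Noise Rates Distinguish Every Testable Property of Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the property testing framework of Kriege, Morris, Rey and Sohler, the random walk kernel and the Weisfeiler–Lehman subtree kernel fail on connectivity, planarity and triangle-freeness. We show that these failures disappear under arbitrarily weak random edge deletions and insertions. On bounded-degree graphs with $n$ vertices, every polynomial in the densities of connected subgraphs equals, up to $O(1/n)$, a linear combination of expected walk counts per vertex at finitely many small noise rates. No vertex labels are used. The same holds for closed walks, that is, for the spectrum. Consequently, on sufficiently large graphs and with parameters depending on the proximity $\varepsilon$, the resulting kernels distinguish exactly the properties testable with a constant number of queries. They do so by hyperplanes of constant margin. For the Weisfeiler–Lehman kernel, one noise rate with insertions suffices to distinguish the same properties, and $k+2$ iterations match the $k$-disc kernel. For degree bound at least three, walks need length doubly exponential in $k$ to do the same.

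## 1 Introduction

A graph kernel compares graphs through a vector of statistics, and a classifier built on it can use only what these statistics retain. Kriege *et al.* [2018] proposed to measure this by property testing. A kernel *distinguishes* a property if it keeps a constant angle between the graphs that have the property and the graphs that are far from it. They found that the random walk kernel and the Weisfeiler–Lehman subtree kernel distinguish none of the four properties they examined, while a kernel that counts isomorphism types of $k$-discs distinguishes three. They suggested looking for further kernels based on property testers and on spectral information.

Their counterexamples are regular graphs, and a few random edits destroy regularity. It is therefore natural to ask how much of the gap between these kernels survives a small amount of noise. One would expect much of it to survive. On unlabeled graphs the random walk kernel records a single number for each length, the total number of walks. It never checks whether a walk returns to a vertex, and random edits give it no labels with which to do so.

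We show that, on bounded-degree graphs, no qualitative gap survives. Delete a small random fraction of the edges, insert a few random edges, count the walks in the resulting graph, and repeat this for finitely many rates. These counts determine all $k$-disc frequencies up to a vanishing error, and they do so linearly. The same is true of the eigenvalue distributions of the noisy graphs. Thus each of the two statistics is as expressive as all constant-query property testers together. The difference between kernels reappears quantitatively, in the size of the parameters they require.

The main step is a rigidity statement. After suitably many leaves are attached to the vertices of a connected graph, its largest eigenvalue identifies it among the connected graphs with no more edges and boundedly many independent cycles. Insertions create such leaves. Varying the two noise rates isolates the subgraphs with a given number of edges, and interpolation then removes the leaves again.

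### 1.1 Related Work

We review work on the kernels we study, on randomization, and on property testing.

The random walk kernel we consider is due to Gärtner *et al.* [2003], and the Weisfeiler–Lehman subtree kernel to Shervashidze *et al.* [2011]. Color refinement corresponds to counting homomorphisms from trees [Dvořák, 2010]. Walk counts correspond to paths and are strictly weaker [Dell *et al.*, 2018]. Kriege [2022] modified random walk kernels so that they reach the power of color refinement. The spectrum can be approximated with a constant number of queries [Cohen-Steiner *et al.*, 2018], but it fails to determine almost all trees [Schwenk, 1973]. Koval and Kwan [2024] constructed exponentially many graphs that it does determine.

The closest earlier results concern random vertex features. Sato *et al.* [2021] showed that they let message passing networks recognize local substructures and simulate certain constant-time algorithms. Abboud *et al.* [2021] proved universality for graphs of a fixed size, and Nerem *et al.* [2026] study such networks across sizes. Likewise, walks determine neighborhoods if they record which of their vertices coincide [Micali and Zhu, 2016]. Our proof for the Weisfeiler–Lehman kernel borrows the idea of random identifiers, with rare degrees in that role. It does not apply to total walk counts or spectra, which cannot read identifiers. Papp *et al.* [2021] increase the power of message passing by deleting random vertices. Anastos *et al.* [2025] show that color refinement canonically labels any graph, with high probability, after $O(n\log n)$ random edits, and that $O(n)$ edits suffice for a stronger algorithm. Their results identify the perturbed graph, whereas we ask for a constant angle with parameters independent of $n$.

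The bounded-degree testing model is due to Goldreich and Ron [2002]. In it, connectivity and triangle-freeness are testable with a constant number of queries, and bipartiteness is not. Every minor-closed property is testable [Benjamini *et al.*, 2010], and so is every property consisting of planar graphs [Newman and Sohler, 2013].

### 1.2 Our Contribution

All results concern graphs of bounded degree. Distinguishability is required for sufficiently large graphs, and the kernel parameters may depend on $\varepsilon$.

- Every polynomial in connected subgraph densities is, up to $O(1/n)$, a linear combination of expected walk counts per vertex at finitely many arbitrarily small noise rates. The same holds for closed walks (see Theorem 4.4).
- The resulting random walk and spectral kernels distinguish exactly the properties testable with a constant number of queries (see Theorem 5.3).
- The Weisfeiler–Lehman kernel does so at any single noise rate that inserts edges, and $k+2$ iterations match the $k$-disc kernel (see Theorems 5.2 and 5.3). A single rate of pure deletion does not suffice (see Proposition 5.4).
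- For degree bound at least three, the two walk kernels need length $2^{2^{\Omega(k)}}$ to match the $k$-disc kernel, whichever rates are used (see Theorem 5.5).
- In the feature spaces of the two walk kernels, every testable property is separated from the graphs far from it by a hyperplane of constant margin. The $k$-disc kernel does not achieve this (see Section 6).

## 2 Preliminaries

Graphs are finite, simple and unlabeled, and $\mathbb N$ contains $0$. We write $e(X)$ for the number of edges of $X$, $A_X$ for its adjacency matrix, and $\mathrm{aut}(X)$ for its number of automorphisms. The *cycle rank* of a connected graph $X$ is $e(X)-|V(X)|+1$. A graph is *$d$-bounded* if its maximum degree is at most $d$. Throughout, $G$ and $H$ are $d$-bounded graphs on $n$ vertices. Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $G$, $H$ or $n$.

The *$k$-disc* of a vertex $v$ is the subgraph induced by the vertices within distance $k$ of $v$, rooted at $v$. The vector $\mathrm{freq}_G(k)$ is the distribution of its isomorphism type for a uniformly random $v$.

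Let $\mathrm{inj}(F,X)$ be the number of injective homomorphisms from $F$ to $X$. The *density* of a connected graph $F$ in $G$ is $t_F(G)=\mathrm{inj}(F,G)/n$. We denote by $\mathbb R[t]$ the polynomial ring with one variable $t_F$ for each connected isomorphism type $F$ with at least one edge. It is graded by giving $t_F$ degree $e(F)$. We write $Q(G)$ for the value of $Q\in\mathbb R[t]$ at the densities of $G$.

The vector $\mathrm{freq}_G(k)$ and the densities of the connected $d$-bounded graphs of radius at most $k$ are linear functions of each other. Indeed, consider the matrix that counts root-preserving injective homomorphisms between $k$-disc types. If the types are ordered by their number of vertices plus edges, it is triangular with positive diagonal.

### 2.1 Definitions from Property Testing

A *property* $\mathcal P$ is an isomorphism-closed set of $d$-bounded graphs, and $\mathcal P_n$ is the set of its members on $n$ vertices. A graph is *$\varepsilon$-far* from $\mathcal P_n$ if more than $\varepsilon dn$ edge insertions and deletions are needed to reach $\mathcal P_n$.

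The property is *testable* if for every $\varepsilon>0$ there is a $q$ with the following guarantee. For every $n$, some randomized algorithm makes at most $q$ adjacency list queries, accepts each graph in $\mathcal P_n$ with probability at least $2/3$, and rejects each $\varepsilon$-far graph with probability at least $2/3$. We use the following known characterization.

**Fact 2.1.** *A property $\mathcal P$ is testable if and only if for every $\varepsilon>0$ there are $k$, $n_0$ and $\delta>0$ such that $\|\mathrm{freq}_G(k)-\mathrm{freq}_H(k)\|_1\ge\delta$ whenever $n\ge n_0$, $G\in\mathcal P_n$, and $H$ is $\varepsilon$-far from $\mathcal P_n$.*

Sufficiency follows by estimating the frequencies from a sample [Benjamini *et al.*, 2010, Proposition 2.1]. For necessity, every tester can be replaced by one that decides from $n$ and the isomorphism type of the union of constantly many random discs of constant radius [Goldreich and Ron, 2011; Czumaj *et al.*, 2016]. These discs are disjoint with probability $1-o(1)$.

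### 2.2 Graph Kernels

A graph kernel has the form $\kappa(G,H)=\langle\phi(G),\phi(H)\rangle$ for a feature map $\phi$ into a Hilbert space. We put $\hat\phi=\phi/\|\phi\|_2$ and $\hat\kappa(G,H)=\langle\hat\phi(G),\hat\phi(H)\rangle$. We consider four kernels.

- The *random walk kernel* of length $L$ has the features $\sqrt{\mu_\ell}\,\mathbf 1^\top A_G^\ell\mathbf 1$ for $0\le\ell\le L$, where the $\mu_\ell$ are fixed positive weights. This is the usual direct product kernel on unlabeled graphs.
- The *spectral kernel* of length $L$ has the features $\sqrt{\mu_\ell}\operatorname{tr}A_G^\ell$. These count closed walks and are the power sums of the eigenvalues.
- The *Weisfeiler–Lehman subtree kernel* starts with one color for all vertices. Each iteration replaces the color of a vertex by the pair of its color and the multiset of its neighbors' colors. With $h$ iterations, the features are the color histograms of iterations $0,\dots,h$.
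- The *$k$-disc kernel* has the feature vector $\mathrm{freq}_G(k)$.

**Definition 2.2.** A family of kernels *distinguishes* $\mathcal P$ if for every $\varepsilon>0$ there are a kernel $\kappa$ in the family, $\delta>0$ and $n_0$ such that $\hat\kappa(G,H)\le1-\delta$ whenever $n\ge n_0$, $G\in\mathcal P_n$, and $H$ is $\varepsilon$-far from $\mathcal P_n$.

This is Definition 3.3 of Kriege *et al.* [2018] with two changes. The kernel may depend on $\varepsilon$, as it does in their Theorem 5.4, and graphs of order below $n_0$ are exempt. A single kernel is regarded as a family with one member.

## 3 Smoothed Graph Kernels

A *noise rate* is a pair $\theta=(p,\eta)$ with $0\le p<1$ and $\eta\ge0$. For $n\ge\eta$, the random graph $G_\theta$ is obtained in two steps. First, each edge of $G$ is deleted with probability $p$. Then each pair of vertices is made an edge with probability $\eta/n$. All choices are independent.

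**Definition 3.1.** Let $\kappa$ be a kernel with feature map $\phi$, and let $R$ be a finite non-empty set of noise rates. The *$R$-smoothed* kernel has the feature map $(\mathbb E\,\phi(G_\theta))_{\theta\in R}$. Equivalently, it is $\sum_{\theta\in R}\mathbb E\,\kappa(G_\theta,H_\theta)$, with independent noise in the two arguments.

For walks of length at most $L$ and $0<\sigma<1$ we use the grid
$$R(\sigma,L)=\{(i\sigma/L,\ j\sigma/L): 0\le i,j\le L\}.$$
At each of these rates, at most $\sigma(d+1)n/2$ edits are made in expectation.

For each smoothed kernel we consider, the feature vectors divided by $n$ are bounded and share a fixed nonzero coordinate, that of length or iteration $0$. Hence the distance between two such vectors is within constant factors of $\sqrt{1-\hat\kappa}$. The same holds for frequency vectors, whose entries sum to one. We therefore pass freely between angles and distances.

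Next, we describe how noise acts on subgraph counts. Call a set $Y\subseteq E(X)$ *admissible* if it contains every edge that lies on a cycle of $X$. Let $t(Y)$ be the product of $t_K$ over the components $K$ of $(V(X),Y)$ that have an edge, and define
$$S_a(X)=\sum_{Y\text{ admissible},\ |Y|=a}t(Y)\ \in\mathbb R[t].$$
This polynomial is homogeneous of degree $a$. It is zero if $X$ is connected with cycle rank greater than $a$.

**Lemma 3.2.** *For every fixed graph $X$ with $c$ components and every $\theta=(p,\eta)$,*
$$n^{-c}\,\mathbb E\,\mathrm{inj}(X,G_\theta)=\sum_{a=0}^{e(X)}(1-p)^a\eta^{e(X)-a}S_a(X)(G)+O(1/n).$$

*Proof.* Pairs of vertices are edges of $G_\theta$ independently. The probability for a pair $uv$ is $(1-p)(1-\eta/n)\mathbf 1[uv\in E(G)]+\eta/n$. Expanding the product over the edges of $X$ gives
$$\mathbb E\,\mathrm{inj}(X,G_\theta)=\sum_{Y\subseteq E(X)}\big((1-p)(1-\eta/n)\big)^{|Y|}(\eta/n)^{e(X)-|Y|}\,\mathrm{inj}\big((V(X),Y),G\big).$$
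Let $c(Y)$ be the number of components of $(V(X),Y)$. Each vertex of $G$ lies in $O(1)$ copies of each component, so the last factor is $n^{c(Y)}(t(Y)(G)+O(1/n))$. Finally, $c(Y)\le c+e(X)-|Y|$, with equality exactly when $Y$ is admissible. □

## 4 Statistics Expressible by Smoothed Walk Counts

In this section $w_\ell(X)$ stands either for $\mathbf 1^\top A_X^\ell\mathbf 1$ throughout or for $\operatorname{tr}A_X^\ell$ throughout. For a connected graph $C$, let $\gamma_\ell(C)$ be the number of walks counted by $w_\ell(C)$ that use every edge of $C$. Sorting walks by the subgraph they trace gives
$$w_\ell(X)=\sum_C\frac{\gamma_\ell(C)}{\mathrm{aut}(C)}\,\mathrm{inj}(C,X),$$
where $C$ ranges over the connected isomorphism types with at most $\ell$ edges. By Lemma 3.2,
$$\frac1n\,\mathbb E\,w_\ell(G_\theta)=\sum_{0\le a\le m\le\ell}(1-p)^a\eta^{m-a}\,W_{\ell,m,a}(G)+O(1/n),\tag{1}$$
where
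$$W_{\ell,m,a}=\sum_{C\text{ connected},\ e(C)=m}\frac{\gamma_\ell(C)}{\mathrm{aut}(C)}\,S_a(C).\tag{2}$$
Let $\mathcal W_a$ be the linear span of the polynomials $W_{\ell,m,a}$ over all $\ell$ and $m$. We will show that $\mathcal W_a$ contains every homogeneous polynomial of degree $a$.

Call a connected graph $C$ *$a$-rigid* if the following holds. Whenever a connected graph with at most $e(C)$ edges and cycle rank at most $a$ has the largest eigenvalue of $C$ among its eigenvalues, it is isomorphic to $C$. For a graph $F$ on $\{1,\dots,f\}$ and $x\in\mathbb N^f$, let $F(x)$ be obtained by attaching $x_i$ new leaves to each vertex $i$.

We need Hilbert's irreducibility theorem in its density form [Cohen, 1981]. If $\Phi\in\mathbb Z[z,x_1,\dots,x_f]$ is irreducible over $\mathbb Q$ and has positive degree in $z$, then $\Phi(z;x)$ is irreducible in $\mathbb Q[z]$ for all but $o(T^f)$ integer points $x\in[-T,T]^f$.

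**Lemma 4.1.** *Fix a connected graph $F$ on $\{1,\dots,f\}$ and $a\in\mathbb N$. As $N\to\infty$, the graph $F(x)$ is $a$-rigid for all but $o(N^f)$ integer points $x$ of the box $I_N=\prod_{i=1}^f[2iN,(2i+1)N]$.*

*Proof.* Suppose $U$ is a vertex cover of a graph $X$, and $M$ is the block of $A_X$ with rows in $U$ and columns outside $U$. The Schur complement formula gives
$$\det(zI-A_X)=z^{|V(X)|-2|U|}\det\big(z^2I-zA_{X[U]}-MM^\top\big).\tag{3}$$
In particular, the characteristic polynomial of $F(x)$ is a power of $z$ times
$$\Phi(z;x)=\det\big(z^2I-zA_F-\operatorname{diag}(x)\big).$$

*Step 1: $\Phi$ is irreducible in $\mathbb Q[z,x]$.* Consider a factorization into two factors. Since $\Phi$ has degree one in each $x_i$, each $x_i$ occurs in exactly one factor. If one factor contains no $x_i$, it divides the coefficient $\pm1$ of $x_1\cdots x_f$ and is constant.

Otherwise, as $F$ is connected, there is an edge $ij$ with $x_i$ and $x_j$ in different factors. The coefficient in $\Phi$ of the product of all the other $x$-variables is
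$$\pm\big((z^2-x_i)(z^2-x_j)-z^2\big).$$
It would have to be a polynomial in $z,x_i$ times a polynomial in $z,x_j$. This is impossible, because its $2\times2$ coefficient matrix over $\mathbb Q(z)$ has determinant $-z^2$.

By Hilbert's theorem, we may discard $o(N^f)$ points and assume that $\Phi(z;x)$ is irreducible in $\mathbb Q[z]$. Its $2f$ roots are then nonzero. Let $X$ be a connected graph with at most $e(F(x))$ edges and cycle rank at most $a$, and suppose that the largest eigenvalue of $F(x)$ is an eigenvalue of $X$. All constants below depend only on $F$ and $a$.

*Step 2: all but boundedly many vertices of $X$ are leaves.* By irreducibility, $\Phi(z;x)$ divides the characteristic polynomial of $X$. The squares of its roots sum to $2e(F(x))$, while the squares of all eigenvalues of $X$ sum to $2e(X)\le2e(F(x))$. Hence $e(X)=e(F(x))$, all other eigenvalues of $X$ vanish, and
$$\det(zI-A_X)=z^{|V(X)|-2f}\,\Phi(z;x).\tag{4}$$
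Thus $A_X$ has rank $2f$. A row is determined by its entries in a basis of columns, so $X$ has at most $4^f$ distinct neighborhoods. If $s$ vertices of degree at least two have the same neighborhood, then $X$ contains $K_{2,s}$, and so $s-1\le a$. The set $U$ of vertices of degree at least two therefore has size $u\le4^f(a+1)$.

*Step 3: $X$ has $f$ vertices with about $x_1,\dots,x_f$ leaves.* Since $X$ is connected and has more than one edge, $U$ is a vertex cover. Let $y_v=O(N)$ be the number of leaves at $v\in U$. By (3) and (4),
$$\det\big(z^2I-zA_{X[U]}-\operatorname{diag}(y)\big)=z^{2(u-f)}\,\Phi(z;x),$$
and $u\ge f$ because $\Phi(0;x)\neq0$. Substitute $z=\sqrt N\zeta$ and divide by $N^u$. The off-diagonal entries of both determinants become $O(N^{-1/2})\zeta$, and each non-identity permutation uses at least two of them. Hence the polynomials
$$\prod_{v\in U}(s-y_v/N)\qquad\text{and}\qquad s^{u-f}\prod_{i=1}^f(s-x_i/N)$$
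in $s=\zeta^2$ have coefficients that differ by $O(1/N)$.

Each $x_i/N$ is a simple root of the second polynomial, at distance at least one from its other roots. At the two points $(x_i\pm K)/N$, where $0<K\le N/2$, this polynomial thus has opposite signs and absolute value at least $2^{-u}K/N$. For a sufficiently large constant $K$, the first polynomial also changes sign between these points. For large $N$ we obtain distinct vertices $v_1,\dots,v_f$ with $|y_{v_i}-x_i|\le K$.

*Step 4: $X$ is isomorphic to $F(x)$.* The vertices $v_1,\dots,v_f$ form a vertex cover. Otherwise take these vertices, one leaf at each, and the ends of an uncovered edge. Expanding along the rows and columns of the leaves shows that the corresponding principal minor of $A_X$ is $\pm1$. It has order $2f+2$, which exceeds the rank.

Apply (3) to this cover, and let $A'$ be the adjacency matrix that it induces. We have $MM^\top=\operatorname{diag}(x)+B$, where $B$ is a symmetric integer matrix with entries of absolute value at most $K+u$. By (4),
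$$\det\big(z^2I-zA'-B-\operatorname{diag}(x)\big)=\Phi(z;x).\tag{5}$$
The pair $(A',B)$ ranges over a finite set that does not depend on $N$.

Suppose that (5) holds identically in $x$ and $z$. Comparing coefficients in the variables $z^2-x_i$ shows that $zA'+B$ and $zA_F$ have the same principal minors. The minors of order one give $B_{ii}=0$. Those of order two give $(zA'_{ij}+B_{ij})^2=z^2(A_F)_{ij}^2$. Hence $(A',B)=(A_F,0)$.

Each other pair therefore satisfies (5) for only $O(N^{f-1})$ points $x\in I_N$, and we discard these. At the remaining points $A'=A_F$ and $MM^\top=\operatorname{diag}(x)$. So every vertex outside the cover is a leaf, and $X\cong F(x)$. □

Rigidity lets us extract a single term of (2).

**Lemma 4.2.** *For every connected graph $F$ and every $a\in\mathbb N$, we have $S_a(F)\in\mathcal W_a$.*

*Proof.* We may assume that $F$ has cycle rank at most $a$. First let $C=F(x)$ be $a$-rigid with $m\ge1$ edges and largest eigenvalue $\lambda$. Only graphs $C'$ of cycle rank at most $a$ contribute to $W_{\ell,m,a}$. For each of them, inclusion–exclusion gives
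$$\gamma_\ell(C')=\sum_{Y\subseteq E(C')}(-1)^{m-|Y|}\,w_\ell\big((V(C'),Y)\big).$$
Choose a real polynomial $g(z)=\sum_\ell g_\ell z^\ell$ with $g(\lambda)=1$ that vanishes at all other eigenvalues of the finitely many graphs $X=(V(C'),Y)$. Then $g(A_X)=0$ unless $\lambda$ is an eigenvalue of a component of $X$. By rigidity such a component is isomorphic to $C$, which forces $X=C'\cong C$.

In that case $g(A_X)=\xi\xi^\top$, where $\xi$ is the positive unit Perron vector. Both $\mathbf 1^\top g(A_X)\mathbf 1$ and $\operatorname{tr}g(A_X)$ are then positive. Therefore $\sum_\ell g_\ell W_{\ell,m,a}$ is a positive multiple of $S_a(C)$, and $S_a(C)\in\mathcal W_a$.

The map $x\mapsto S_a(F(x))$ is polynomial on $\mathbb N^f$. Indeed, the admissible sets that use $s_i$ of the new leaves at each vertex $i$ contribute $\prod_i\binom{x_i}{s_i}$ times an element of $\mathbb R[t]$ that does not depend on $x$. By Lemma 4.1, this map vanishes modulo $\mathcal W_a$ on all but $o(N^f)$ points of $I_N$. A nonzero polynomial has only $O(N^{f-1})$ zeros there. Hence the map vanishes modulo $\mathcal W_a$ identically, and $x=0$ gives the claim. □

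Taking $a=e(F)$ already yields $t_F\in\mathcal W_a$. To obtain products of densities, we join graphs by long paths and then interpolate the paths away. We use the fact that small subgraphs cannot detect how long paths are connected, which is familiar from graph reconstruction, see, e.g., [Spinoza and West, 2019].

**Lemma 4.3.** *The space $\mathcal W_a$ contains every monomial of degree $a$.*

*Proof.* The case $a=0$ follows from $W_{0,0,0}=1$. For $a\ge1$, work in $\mathbb R[t]$ modulo the monomials of degree greater than $a$. Put $S(X)=\sum_{b\le a}S_b(X)$ and $\mathcal W=\bigoplus_{b\le a}\mathcal W_b$. The map $S$ is multiplicative over disjoint unions and sends the one-vertex graph to $1$. By Lemma 4.2, it sends connected graphs into $\mathcal W$.

Let $\Pi$ be the path with $a+1$ edges. Since $S(\Pi)-1$ has no constant term, $S(\Pi)$ is invertible. Moreover,
$$S(\Pi)^y=\sum_{b\le a}\binom yb\,(S(\Pi)-1)^b$$
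is a polynomial function of $y\in\mathbb Z$.

Take vertices $v$ and $v'$ in different components of a graph. Form $X_1$ by attaching a pendant copy of $\Pi$ to each of them. Form $X_2$ by instead joining them with a copy of $\Pi$ and adding a second copy as a separate component. We claim that
$$S(X_1)=S(X_2).\tag{6}$$
In both graphs, number the edges of each new path consecutively by $1,\dots,a+1$, so that the edge at $v$ has number $1$ and the edge at $v'$ has number $a+1$. For a set $Y$ of at most $a$ edges, let $i$ be the least number such that neither edge numbered $i$ lies in $Y$. After these two edges are deleted, $X_1$ and $X_2$ are isomorphic by exchanging the parts of the paths numbered above $i$. This exchange preserves the numbering, and all new edges are bridges. It therefore gives a bijection between the admissible sets of size at most $a$ that preserves $t(Y)$, which proves (6).

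Now let $F_1,\dots,F_r$ be connected graphs. Let $F_i[x_i]$ be $F_i$ with $x_i$ pendant copies of $\Pi$ at one chosen vertex. If all $x_i\ge2$, then $r-1$ applications of (6) join these graphs into one connected graph. Thus
$$S(\Pi)^{1-r}\prod_{i=1}^rS(F_i[x_i])\in\mathcal W.$$
The left side is polynomial in $x$, by the same counting as in Lemma 4.2. So the membership also holds at $x=0$.

Apply this conclusion after appending $s$ one-vertex graphs to the list $F_1,\dots,F_r$. We get
$$S(\Pi)^{1-r-s}\prod_{i=1}^rS(F_i)\in\mathcal W\qquad\text{for all }s\in\mathbb N.$$
This expression is polynomial in $s$, so we may set $s=1-r$ and obtain $\prod_iS(F_i)\in\mathcal W$. If the $F_i$ have $a$ edges in total and at least one each, the part of degree $a$ of this product is $\prod_it_{F_i}$. □

We can now prove the main theorem of this section.

**Theorem 4.4.** *Let $w_\ell$ count either all walks or all closed walks, and let $Q\in\mathbb R[t]$. For every sufficiently large $L$ and every $\sigma\in(0,1)$ there are real numbers $c_{\theta,\ell}$ with the following property. For every fixed $d$ and every $d$-bounded graph $G$ on $n$ vertices, the random variable*
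$$Z=\frac1n\sum_{\theta\in R(\sigma,L)}\ \sum_{\ell=0}^Lc_{\theta,\ell}\,w_\ell(G_\theta)$$
*satisfies $\mathbb E Z=Q(G)+O(1/n)$ and $\operatorname{Var}Z=O(1/n)$.*

*Proof.* By Lemma 4.3, $Q$ is a finite linear combination of polynomials $W_{\ell,m,a}$. Let $L$ be at least every $\ell$ that occurs. The main term of (1) has degree at most $L$ in each of $1-p$ and $\eta$. By interpolation, its coefficients $W_{\ell,m,a}(G)$ are fixed linear combinations of its values on $R(\sigma,L)$. This gives the claim about $\mathbb EZ$.

For the variance, let $C$ be connected. Then $\mathrm{inj}(C,X)^2$ equals $\mathrm{inj}(C\sqcup C,X)$ plus a fixed finite sum of terms $\mathrm{inj}(C',X)$ with $C'$ connected. In Lemma 3.2, the main term for $C\sqcup C$ is the square of the main term for $C$. Hence $\mathrm{inj}(C,G_\theta)/n$ has variance $O(1/n)$. The same follows for each $w_\ell(G_\theta)/n$, and for $Z$. □

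## 5 Properties Distinguishable by Smoothed Graph Kernels

In this section we determine which properties the smoothed kernels distinguish, and we compare the parameters they need. Table 1 lists the consequences for the properties studied by Kriege *et al.* [2018].

| Property | Random walk | Weisfeiler–Lehman | Smoothed random walk | Smoothed spectral | Smoothed Weisfeiler–Lehman |
|---|:-:|:-:|:-:|:-:|:-:|
| Connectivity | ✗ | ✗ | ✓ | ✓ | ✓ |
| Planarity | ✗ | ✗ | ✓ | ✓ | ✓ |
| Bipartiteness | ✗ | ✗ | ✗ | ✗ | ✗ |
| Triangle-freeness | ✗ | ✗ | ✓ | ✓ | ✓ |

Table 1: Distinguishability for $d\ge3$. The first two columns follow from the regular-graph argument of Kriege *et al.* [2018], and the others from Theorem 5.3.

We begin with the Weisfeiler–Lehman kernel. Fix $\theta=(p,\eta)$ with $\eta>0$, and let $\pi(j)=e^{-\eta}\eta^j/j!$. For a connected graph $C$ and $J\in\mathbb N^{V(C)}$, let $N_C(J;X)$ count the injective homomorphisms from $C$ to $X$ that send each vertex $i$ to a vertex of degree $J_i$.

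**Lemma 5.1.** *There is a polynomial $Q_{C,G}(J)$ of degree at most $d+\deg_C(i)$ in $J_i$, with coefficients bounded independently of $G$, such that for every fixed $J$,*
$$\frac1n\,\mathbb E\,N_C(J;G_\theta)=Q_{C,G}(J)\prod_i\pi(J_i)+O(1/n).$$
*Moreover,*
$$\sum_JQ_{C,G}(J)\prod_i\pi(J_i)=\sum_a(1-p)^a\eta^{e(C)-a}S_a(C)(G)+O(1/n).\tag{7}$$

*Proof.* Condition on the graph $G'$ that remains after the deletions. For an injective map $\psi\colon V(C)\to V(G)$, let $Y$ be the set of edges of $C$ that it sends to edges of $G'$. The remaining edges of $C$ are supplied by insertions with probability $(\eta/n)^{e(C)-|Y|}$. Given this event, the degree of $\psi(i)$ is
$$m_i=\deg_{G'}\psi(i)+\deg_{E(C)\setminus Y}(i)$$
plus the number of further inserted edges at $\psi(i)$. The joint law of these numbers is within total variation $O(1/n)$ of independent Poisson variables with mean $\eta$. A Poisson variable equals $J_i-m_i$ with probability $\pi(J_i)(J_i)_{m_i}\eta^{-m_i}$, where $(j)_m$ is the falling factorial.

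As in Lemma 3.2, the non-admissible sets $Y$ contribute $O(1/n)$ after division by $n$. For admissible $Y$, every edge outside $Y$ joins two components of $(V(C),Y)$. So, with a further error $O(1/n)$, we may sum over all injective homomorphisms $\psi$ from $(V(C),Y)$ to $G'$. The first claim thus holds for
$$Q_{C,G}(J)=\frac1n\sum_{Y\text{ admissible}}(\eta/n)^{e(C)-|Y|}\ \mathbb E\sum_\psi\prod_i\frac{(J_i)_{m_i}}{\eta^{m_i}}.$$
There are $O(n^{e(C)-|Y|+1})$ maps $\psi$, so the coefficients are bounded. Equation (7) follows from $\sum_j\pi(j)(j)_m=\eta^m$. □

**Theorem 5.2.** *Fix $k$ and a noise rate $\theta=(p,\eta)$ with $\eta>0$. Let $\kappa_h$ be the $\{\theta\}$-smoothed Weisfeiler–Lehman kernel with $h$ iterations. Along any sequence of pairs $G,H$ of $d$-bounded graphs of common order $n\to\infty$, the following hold.*

1. *If $\hat\kappa_{k+2}(G,H)\to1$, then $\mathrm{freq}_G(k)-\mathrm{freq}_H(k)\to0$.*
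2. *If $\mathrm{freq}_G(k)-\mathrm{freq}_H(k)\to0$, then $\hat\kappa_k(G,H)\to1$.*

*Proof.* The color of a vertex after $h$ iterations is determined by its $h$-disc. In $G_\theta$, this disc has at most $\sum_{i\le h}(d+\eta)^i$ vertices in expectation. So, uniformly in $G$, all but an arbitrarily small part of the color distribution lies on a fixed finite set of colors.

1\. It suffices to consider subsequences along which all densities and all polynomials of Lemma 5.1 converge, say $Q_{C,G}\to Q_C$ and $Q_{C,H}\to Q'_C$. The color distributions of $G_\theta$ and $H_\theta$ at iteration $k+2$ have $\ell_2$-distance tending to zero. By the preceding observation, their $\ell_1$-distance tends to zero as well.

Let $F$ be a connected $d$-bounded graph on $\{1,\dots,f\}$ of radius at most $k$. Take a breadth-first spanning tree from a center of $F$, and label each vertex by its own number. For each edge $ii'$ outside the tree, attach to $i$ a new leaf labeled $i'$. This gives a rooted tree $T$ of depth at most $k+1$.

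For $J\in\mathbb N^f$ with distinct entries, let $Z_J(X)$ count the homomorphisms from $T$ to $X$ that send each vertex labeled $i$ to a vertex of degree $J_i$. The number of them that send the root to $v$ is bounded in terms of $J$ and $T$. By induction on the depth, it is a function of the color of $v$ at iteration $k+2$. Therefore
$$\frac1n\big(\mathbb EZ_J(G_\theta)-\mathbb EZ_J(H_\theta)\big)\to0.\tag{8}$$

Such a homomorphism can identify only vertices with equal labels. So $Z_J$ is a sum of counts $N_C$, one for each quotient $C$ of $T$ by a partition that refines the labels. The coarsest of these partitions gives $F$. Every other quotient has a vertex of each label and at least one additional vertex.

Apply Lemma 5.1 to (8), pass to the limit, and divide by $\prod_{i\le f}\pi(J_i)$. Every quotient other than $F$ retains a factor $\pi(J_i)$. On the grid
$$J_i\in j+(2d+1)i+\{0,\dots,2d\},\qquad 1\le i\le f,$$
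we thus have $|Q_F(J)-Q'_F(J)|\le j^{O(1)}\pi(j)$ for large $j$. The polynomial $Q_F-Q'_F$ has degree at most $2d$ in each variable. By Lagrange interpolation on the grid, its coefficients are at most $j^{O(1)}\pi(j)$ in absolute value. Letting $j\to\infty$ gives $Q_F=Q'_F$.

Hence the right side of (7), for $C=F$, has the same limit for $G$ and $H$. It consists of $(1-p)^{e(F)}t_F$ and a polynomial in the densities of components obtained by deleting at least one bridge from $F$. Each such component has fewer edges than $F$. It also has radius at most $k$, measured from its vertex nearest to the center of $F$. Induction on $e(F)$ gives $t_F(G)-t_F(H)\to0$, and these densities determine the $k$-disc frequencies linearly.

2\. Explore the $k$-disc of a random vertex of $G_\theta$ as follows. Reveal its $k$-disc in $G$ and apply the deletions. Then reveal the inserted edges at the vertices reached, and continue from their other ends until distance $k$ is reached.

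With probability arbitrarily close to one, only boundedly many discs are revealed. Up to total variation $o(1)$, these discs are disjoint independent samples from $\mathrm{freq}_G(k)$, the numbers of inserted edges are independent Poisson variables, and no inserted edge closes a cycle. The explorations in $G_\theta$ and $H_\theta$ can therefore be coupled to agree with probability $1-o(1)$. The color distributions of iterations $0,\dots,k$ then have distance $o(1)$. □

Together with Theorem 4.4, this gives the characterization.

**Theorem 5.3.** *Fix $d$, a number $\sigma\in(0,1)$, and a noise rate $\theta=(p,\eta)$ with $\eta>0$. For a property $\mathcal P$ of $d$-bounded graphs, the following are equivalent.*

1. *$\mathcal P$ is testable.*
2. *The family of $R(\sigma,L)$-smoothed random walk kernels of length $L$, for $L\ge1$, distinguishes $\mathcal P$.*
3. *The family of $R(\sigma,L)$-smoothed spectral kernels of length $L$, for $L\ge1$, distinguishes $\mathcal P$.*
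4. *The family of $\{\theta\}$-smoothed Weisfeiler–Lehman kernels distinguishes $\mathcal P$.*

*Proof.* Let $\phi$ be the smoothed feature map of length $L$ in (2) or (3). Every coordinate of $\mathrm{freq}_G(k)$ is an affine function of densities. By Theorem 4.4, for every $k$ there are $L$ and a constant $K$ with
$$\|\mathrm{freq}_G(k)-\mathrm{freq}_H(k)\|_1\le\frac Kn\|\phi(G)-\phi(H)\|_2+O(1/n).$$
Conversely, by equation (1), $\phi(G)/n$ is within $O(1/n)$ of a fixed polynomial function of $\mathrm{freq}_G(L)$, and this function is Lipschitz on the simplex. So both (2) and (3) are equivalent to the condition in Fact 2.1. The two parts of Theorem 5.2 show the same for (4). □

The assumption $\eta>0$ cannot be dropped.

**Proposition 5.4.** *Let $d\ge3$ and $0\le p<1$. The family of $\{(p,0)\}$-smoothed Weisfeiler–Lehman kernels does not distinguish planarity.*

*Proof.* We start from the pair used by Kriege *et al.* [2018], namely $K_{3,3}$ and the triangular prism $P$. They have equal Weisfeiler–Lehman features. Consider formal real combinations of the isomorphism types of their connected subgraphs. Let $\mathcal T$ be the linear map that sends a graph to the expected sum of its components after deletion. It preserves the total number of vertices, and it is triangular with diagonal entries $(1-p)^{e(X)}$. Hence
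$$\mathcal T^{-1}(K_{3,3}-P)=(1-p)^{-9}(K_{3,3}-P)+(\text{a combination of graphs with at most eight edges}).$$

The positive and the negative part of this combination have the same total number of vertices. Scale both to $n$ vertices, round the multiplicities down, and pad with $O(1)$ isolated vertices. The negative part gives a planar graph $G$. The positive part gives a graph $H$ with $\Omega(n)$ disjoint copies of $K_{3,3}$, so $H$ is $\varepsilon$-far from planar for some $\varepsilon=\varepsilon(p,d)>0$. The features are additive over components. For any fixed number of iterations, the smoothed features of $G$ and $H$ therefore differ by $O(1)$, and their angle tends to zero. □

By Theorem 5.2, $k+2$ iterations at one rate with insertions distinguish every property that the $k$-disc kernel distinguishes. Walks are far less efficient.

**Theorem 5.5.** *Let $d\ge3$, and let $R$ be any finite set of noise rates. Suppose that the $R$-smoothed random walk or spectral kernel of length $L$ distinguishes every property that the $k$-disc kernel distinguishes. Then $L\ge2^{2^{\Omega(k)}}$ as $k\to\infty$.*

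*Proof.* Let $X_1,\dots,X_D$ be the connected $d$-bounded graphs of diameter less than $k$. The number $b_h$ of rooted trees of depth at most $h$ with at most two children per vertex satisfies $b_1=3$ and $b_{h+1}\ge b_h^2/2$. Forgetting the root loses a factor of at most $2^{h+1}$. Taking $h=\lfloor(k-1)/2\rfloor$ gives $D\ge2^{2^{\Omega(k)}}$.

For a probability vector $\alpha\in\mathbb R^D$, let $G_\alpha(n)$ consist of $\lfloor\alpha_in/|V(X_i)|\rfloor$ copies of each $X_i$, padded with isolated vertices. The limits of $W_{\ell,m,a}(G_\alpha(n))$ for $a\le m\le\ell\le L$ are at most $(L+1)^3$ continuous functions of $\alpha$. Suppose that $(L+1)^3<D-1$. By the Borsuk–Ulam theorem, these functions all agree at two vectors $\alpha\ne\beta$. By (1), the angle between the smoothed features of $G_\alpha(n)$ and $G_\beta(n)$ tends to zero.

Let $\mathcal P$ consist of the graphs isomorphic to some $G_\alpha(n)$. One edit changes the number of components of a given type by at most two. So, for large $n$, the graph $G_\beta(n)$ is $\varepsilon$-far from $\mathcal P_n$ for a fixed $\varepsilon>0$, and the smoothed kernel does not distinguish $\mathcal P$.

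The $k$-disc kernel does distinguish $\mathcal P$, because the $k$-disc of a vertex shows whether its component is $X_i$. Indeed, suppose the frequency vectors of $H$ and $G_\alpha(n)$ have $\ell_1$-distance at most $\delta$. Then their components can be matched outside at most $\delta n$ vertices of each, and their edit distance is at most $\delta dn$. This contradicts the hypothesis, so $(L+1)^3\ge D-1$. □

## 6 A Learning Algorithm

The smoothed walk kernels of Theorem 5.3 have dimension $(L+1)^3$, independent of $n$. For large $n$, the nearest neighbor guarantee of Kriege *et al.* [2018, Theorem 6.2] therefore applies to them for every testable property. Since Theorem 4.4 also covers products of densities, a linear classifier is enough.

**Theorem 6.1.** *Let $\mathcal P$ be a testable property of $d$-bounded graphs, let $\varepsilon>0$, and let $\sigma\in(0,1)$. There are $L$, $n_0$ and $\delta>0$ such that the following holds for the feature map $\phi$ of the $R(\sigma,L)$-smoothed random walk or spectral kernel of length $L$. For every $n\ge n_0$ there is a unit vector $u_n$ with*
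$$\langle u_n,\hat\phi(G)\rangle\ge\delta\quad\text{and}\quad\langle u_n,\hat\phi(H)\rangle\le-\delta$$
*for all $G\in\mathcal P_n$ and all $H$ that are $\varepsilon$-far from $\mathcal P_n$. If the expectations in $\phi$ are replaced by one sample per rate, each such graph satisfies its inequality with probability $1-O(1/n)$.*

*Proof.* Take $k$ and a gap $\delta_0$ from Fact 2.1. For $y$ in the probability simplex on the $k$-disc types, put
$$g_n(y)=\frac{\delta_0}2-\min\Big\{\delta_0,\ \inf_{G\in\mathcal P_n}\|y-\mathrm{freq}_G(k)\|_1\Big\}.$$
For large $n$, this function equals $\delta_0/2$ at the frequency vectors of $\mathcal P_n$ and $-\delta_0/2$ at those of the $\varepsilon$-far graphs. The functions $g_n$ are uniformly bounded and $1$-Lipschitz. By the Arzelà–Ascoli and Weierstrass theorems, there is a finite list of polynomials such that each $g_n$ is uniformly within $\delta_0/8$ of one of them.

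Express these polynomials in densities and apply Theorem 4.4 with a common $L$. We obtain vectors $v_n$ from a finite list such that $\langle v_n,\phi(G)/n\rangle$ is within $\delta_0/4$ of $g_n(\mathrm{freq}_G(k))$ for all $G$ and all large $n$. Both $\|v_n\|_2$ and $\|\phi(G)\|_2/n$ are bounded, so normalization leaves a constant margin.

Each sampled feature divided by $n$ has variance $O(1/n)$. After halving $\delta$, the last claim follows from Chebyshev's inequality. □

Consider any sequence of $n$-vertex examples that either have the property or are $\varepsilon$-far from it. The perceptron with the normalized smoothed kernel makes at most $1/\delta^2$ mistakes on it [Novikoff, 1962]. The sampled random walk features need only $L$ sparse matrix–vector products per rate, which is $O(n)$ arithmetic operations in expectation.

The $k$-disc kernel admits no such theorem. The property of being edgeless or a perfect matching is testable. For $n$ divisible by four, a graph in which half of the vertices are matched and the rest are isolated is far from it. For every $k$, its frequency vector is the midpoint of two frequency vectors of the property, so no hyperplane separates it from them.

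## 7 Conclusion

On large bounded-degree graphs, arbitrarily weak edge noise makes walk counts, the spectrum and color refinement equally expressive. Each distinguishes exactly the testable properties. They differ in cost, since color refinement needs $k+2$ iterations where walks need length doubly exponential in $k$.

These results concern expressivity. The proofs give no useful upper bound on the walk length and no useful lower bound on the angles, and we make no claim about practical performance. It remains open whether a single noise rate suffices for the random walk and spectral kernels, and how long the walks must be for a specific property such as planarity.
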